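\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\base}{base}
\DeclareMathOperator{\Var}{Var}

\title{Protecting Photo Collections from Adaptive Geolocation Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting selected photos from a collection can stop a given classifier from recognizing where the collection was taken. An attacker who knows the deletion rule can train a new classifier, however, and the rule must then be revised. We study how long this contest can last and how many deletions it requires. The classifiers are arbitrary functions of the whole collection. The defender has only labeled sample collections and continued query access to the classifiers deployed so far.

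Suppose that, whatever the earlier photos were, each of the $N$ photos has probability $1-\delta$ of coming from an unknown distribution shared by all candidate locations. Given $\delta$, we construct a polynomial-time online defense that deletes at most $\delta N+O(\sqrt{N\log(4/\gamma)})$ photos. An attacker of unlimited power can keep beating it with advantage $\gamma$ for at most $112N/\gamma^2$ rounds in expectation. For fixed $\delta<1/2$ and large photo spaces, this number of rounds is optimal up to a constant factor.

For stationary mixing sources, including ergodic aperiodic hidden Markov models, the same defense run on batches of constant size comes within any $\varepsilon>0$ of a sharp deletion threshold. With $k+1$ candidate locations, no method of any complexity can defeat top-$k$ classification below that threshold. Finally, we show that some restriction on correlations is necessary: without one, defeating a single classifier can take exponentially many queries.
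\end{abstract}

\section{Introduction}

A single photograph often says little about where it was taken, while a few dozen from the same trip can settle the matter. Yang, Chakrabarti, and Vorobeychik~\cite{YCV} measured this effect. A network that placed 20\% of individual images correctly reached 97\% on random collections of sixteen images from one location. They proposed to protect a collection by deleting photos until the true location leaves the classifier's top $k$. They proved that finding the fewest such deletions is NP-hard for $k\ge2$, and solved the problem in practice by integer programming.

This guarantee concerns one classifier, which adds up per-image scores and does not react to the defense. An attacker who does react may lose nothing. With $k+1$ candidate locations, a top-$k$ guarantee ranks the true location last, ties aside, and that is as revealing as ranking it first. Yang et al.\ point to related gaps. Their method needs a good proxy for the attacker's model, it sees the entire collection before deciding, and it does not cover classifiers that model user behavior or exploit combinations of images. The underlying question is whether deletion can protect a user from an attacker who keeps adapting.

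We study this question as a repeated game. The defender publishes a deletion rule, the attacker deploys any classifier that beats it, and the defender queries that classifier and revises the rule. The defender has labeled sample collections, but no scores and no model of the photos. We call photo sources \emph{$\delta$-concealable} if, whatever the earlier photos were, the next photo has probability $1-\delta$ of coming from a distribution common to all candidate locations. The common distribution is unknown, and the other photos may depend on the location and on the past in any way. For collections of $N$ photos, we obtain the following results.

\begin{enumerate}
\item \emph{The game ends after linearly many rounds} (Theorem~\ref{thm:main}). For $\delta$-concealable sources with $\delta$ given, a polynomial-time defender keeps or deletes each photo as it arrives and never deletes more than $\delta N+O(\sqrt{N\log(4/\gamma)})$ photos. If every attack must beat blind guessing by $\gamma$, the expected number of attacks is at most $112N/\gamma^2$. This bound does not depend on the number of possible photos, the number of locations, or the complexity of the classifiers.

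\item \emph{Linearly many rounds are necessary} (Theorem~\ref{thm:rounds}). On a large enough photo space, every defender that keeps half of the photos can be beaten $\Omega(\delta^2N/\gamma^2)$ times, even when photos are independent.

\item \emph{The deletion rate is optimal for mixing sources} (Theorems~\ref{thm:budget} and~\ref{thm:mixing}). Stationary mixing sources have a threshold $\delta^*$. Below it, with $k+1$ locations, a fixed top-$k$ classifier is asymptotically always right against every deletion rule. At any rate above it, our defender succeeds when it may process photos in batches of a suitable constant size. Its running time is exponential in that constant.

\item \emph{Unrestricted correlations are intractable} (Theorem~\ref{thm:context}). If the photos share an arbitrary latent context, then defeating one classifier can take exponentially many queries, even though deleting a small fraction of the photos would give perfect privacy.
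\end{enumerate}

The defender learns two things together: a deletion rule, and a generator of location-independent \emph{reference} collections that the rule tries to imitate. It evaluates a partial release by completing it with reference photos and querying the attacks. The rule learns to lower these values and the generator learns to raise them. Both learners can be compared with the same unknown common distribution, so that distribution cancels from the analysis. A quadratic correction to the values then pays for the variance of both learners. This is what makes the number of rounds linear in $N$.

\medskip
\noindent{\bf Related Work}
When the distribution of the data is known, optimal location obfuscation against an informed attacker can be written as a linear program over all inputs and outputs~\cite{Shokri}. For collections this program has exponential size. Privacy by erasure has been studied for known models of correlated data, with the aim of hiding particular entries of a sequence~\cite{YCE,YLPE}. Thresholds of optimal transport type for distinguishing distorted sources appear in the work of Barni and Tondi~\cite{BT}, and our Theorem~\ref{thm:budget} is in that spirit. Learned defenses either perturb data against a chosen classifier~\cite{JG} or alternate between training an obfuscator and an attacker~\cite{GAP,RCP}. We give an alternation of the latter kind that provably terminates against arbitrary classifiers.

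The closest theoretical results are hardcore lemmas~\cite{Imp,Hol}, with their versions for indistinguishability~\cite{MT}, uniform algorithms~\cite{Hol,VZ}, and several classes~\cite{GPT}. See also~\cite{MPV} on the distinguishability of product distributions. For independent photos, these results suggest filtering each photo separately. Boosting such a filter to per-photo error $\gamma/N$ and applying a hybrid argument gives a bound of order $N^2/\gamma^2$ on the number of rounds. We obtain the optimal order $N/\gamma^2$, and we cover correlated sources on which every per-photo filter fails (Observation~\ref{obs:filter}). Alvarez-Melis, Garg, and Kalai~\cite{AGK} boost a sequence model using next-token distinguishers. Their model may emit any token, whereas a deletion rule can only pass or block the photo in front of it.

Evasion with label queries is understood for linear and convex-inducing classifiers~\cite{LM,Nel}. Mahloujifar and Mahmoody~\cite{MM} attack arbitrary classifiers on product distributions by replacing coordinates, provided that the classifier already errs with noticeable probability. We take the use of random continuations from that line of work, but our classifiers may be error-free on unedited collections. We also borrow the use of one learner per position~\cite{SG}, the evaluation of actions by a reference policy's cost-to-go~\cite{RB}, and second-order regret bounds for exponential weights~\cite{CMS}.

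\section{Problem Formulation}

\subsection{Geolocation Prediction from Collections}

Let $\C$ be a set of $M\ge2$ candidate locations among which the user wishes to hide, with a prior $p$ of full support. Let $\X$ be a finite set of possible photos, for example all files of a given length. A location $c\sim p$ is drawn, and then a collection $X\in\X^N$ is drawn from a law $P_c$. We call the laws $P_c$ the \emph{sources}, and an independent copy of $(c,X)$ a \emph{sample}.

A \emph{release} $y$ of $X$ is obtained by replacing some photos by a blank $\bot$, and $\del(y)$ is the number of blanks. We let the attacker see where the blanks are. Our privacy guarantees therefore also hold when the remaining photos are published without gaps.

An \emph{attack} is a function $F:\C\times(\X\cup\{\bot\})^N\to[0,1]$. The value $F(c,y)$ is the attacker's payoff when the location is $c$ and the release is $y$. A \emph{top-$k$ classifier} $f$ maps releases to lists of $k$ locations, and defines the attack $F(c,y)=\one\{c\in f(y)\}$. Evaluating this attack requires only the output list. The largest payoff available from a release that is independent of the location is
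\[
 \base(F)=\max_y\sum_{c\in\C}p_cF(c,y).
\]
For a top-$k$ classifier and a uniform prior, $\base(F)=k/M$.

\subsection{Location Privacy against an Adaptive Attacker}

A \emph{deleter} $D$ is a randomized algorithm that maps $(c,X)$ to a release of $X$. It has \emph{budget} $d$ if it never deletes more than $d$ photos. The \emph{advantage} of $F$ against $D$ is
\[
 \adv(F,D)=\E\,F\bigl(c,D(c,X)\bigr)-\base(F),
\]
where the expectation is over a fresh sample and the coins used by $D$ on it.

\medskip
\noindent{\bf Online Deletion:}
Let $N=Lw$, and write $X=(X_1,\dots,X_L)$, where each \emph{batch} $X_i$ consists of $w$ consecutive photos. For $a\subseteq[w]$, let $X_i\setminus a$ be the batch with the photos in positions $a$ blanked. A deleter is \emph{online with batch size $w$} if it publishes its release of $X_i$ before seeing $X_{i+1}$. When $w=1$, it decides on each photo as that photo arrives.

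\medskip
\noindent{\bf Adaptive Black-Box Protection:}
A \emph{defender} can draw samples but does not know the sources. In round $t=1,2,\dots$ it publishes a deleter $D_t$, including all of its stored data. The attacker knows the sources and the history and has unlimited computing power. It either stops or deploys an attack $F_t$. From then on, the defender and its deleters may query $F_t$. The attack is \emph{$\gamma$-successful} if $\adv(F_t,D_t)\ge\gamma$. We write $T$ for the number of attacks deployed.

\medskip
\noindent{\bf Correlated Photos:}
Our main theorem uses the following condition on the sources.

\begin{definition}\label{def:conceal}
The sources are \emph{$(\delta,w)$-concealable} if there are laws $\mu_1,\dots,\mu_L$ on $(\X\cup\{\bot\})^w$, each with at most $\delta w$ blanks in expectation, with the following property. For each $i$, a random set $A_i^*\subseteq[w]$ can be drawn as a function of $(c,X_{\le i})$ and independent coins so that, conditionally on $(c,X_{<i})$, the batch $X_i\setminus A_i^*$ has law $\mu_i$.
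\end{definition}

The defender is told $\delta$ and $w$. It knows nothing about $\mu_i$ or $A_i^*$, and neither needs to be efficiently computable.

For $w=1$, the condition says that
\[
 P_c(X_i=x\mid X_{<i})\ge\nu_i(x)\qquad\text{for all } c,\ x,\text{ and } X_{<i},
\]
for some measures $\nu_i$ of total mass at least $1-\delta$. Indeed, one then keeps $x$ with probability $\nu_i(x)/P_c(X_i=x\mid X_{<i})$. This is the $\delta$-concealability of the introduction.

\medskip
\noindent{\bf Mixing Sources:}
Suppose that each $P_c$ describes the first $N$ photos of a stationary process. Let $P_c^{(n)}$ be the law of $n$ consecutive photos.

\begin{definition}\label{def:mixing}
Stationary sources are \emph{mixing} if for every $\varepsilon>0$ there is a gap $\tau$ such that, for all $c,j,n$, the conditional law of photos $j+\tau+1,\dots,j+\tau+n$ given the first $j$ photos is pointwise at least $(1-\varepsilon)P_c^{(n)}$.
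\end{definition}

Stationary hidden Markov models with a finite, irreducible, aperiodic hidden chain are mixing. Their gap depends only on $\varepsilon$ and the hidden chains.

Let $\K_c^n$ be the polytope of laws that can be obtained from $P_c^{(n)}$ by randomized deletion. Define
\[
 \delta_n=\min\Bigl\{\tfrac1n\E_{y\sim\mu}\del(y):\ \mu\in\textstyle\bigcap_c\K_c^n\Bigr\},
 \qquad \delta^*=\sup_n\delta_n .
\]
Thus $\delta_n$ is the deletion rate of perfect privacy on $n$ photos for an offline deleter that knows the sources. For independent, identically distributed (i.i.d.) photos, $\delta^*=\delta_1=1-\sum_x\min_cP_c^{(1)}(x)$. For two locations, $\delta^*$ is Ornstein's $\bar d$ distance between the sources.

\section{Hardness of Protection}

A natural defense is to learn which photos are revealing and to filter each photo on its own. This fails for correlated collections, because the location may show only in the relation between photos.

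\begin{observation}\label{obs:filter}
Fix $0<\delta<1$. There are $(\delta,1)$-concealable sources for two locations, and a top-$1$ classifier, with the following property. Suppose a deleter keeps each photo $x$ independently with some probability $b_c(x)$, and keeps at least half of the photos in expectation at each location. Then the accuracy of the classifier is $1-o(1)$ as $N\to\infty$.
\end{observation}

The construction is in the supplement. We next state three limits that apply to all defenses. They concern the number of deletions, the number of rounds, and the number of queries.

\begin{theorem}\label{thm:budget}
Fix mixing sources and $\varepsilon>0$. There are top-$(M-1)$ classifiers whose accuracy tends to $1$ as $N\to\infty$, uniformly over all deleters with budget $(\delta^*-\varepsilon)N$, online or not.
\end{theorem}

\begin{theorem}\label{thm:rounds}
Let $N\ge2$, $q\ge1$, $0<\delta<1$, $0<\gamma\le1/12$, and $K=\lfloor\delta^2N/(720\gamma^2)\rfloor$. There is a space of photos of $O(K+\log(qN/\gamma))$ bits with the following property. Consider any defender that draws at most $q$ samples and whose deleters have budget $N/2$. There are $(\delta,1)$-concealable i.i.d.\ sources for two equally likely locations, and top-$1$ classifiers $f_1,\dots,f_K$, such that with probability at least $0.9$ every $f_t$ is $\gamma$-successful in round $t$. This holds even for offline deleters and with unlimited queries and computation.
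\end{theorem}

\begin{theorem}\label{thm:context}
Let $0<\delta<1$ and $m=\lfloor\delta N\rfloor$. There is a space of photos of $O(N)$ bits with the following property. Consider any defender that faces one fixed classifier and outputs a deleter with budget $N/2$. Suppose that training and one run of the deleter together use at most $q$ samples and queries. There are sources for two equally likely locations and a top-$1$ classifier $f$ such that:
\begin{enumerate}
\item some online deleter with batch size $1$ and budget $m$ makes the release independent of the location;
\item the expected accuracy of $f$ against the defender's deleter is at least $1-(2q+1)2^{-m}$.
\end{enumerate}
\end{theorem}

We first record a standard estimate for majority votes, which is needed for Theorem~\ref{thm:rounds}. We then prove the three theorems in order.

\begin{lemma}\label{lem:majority}
Let $n$ be odd and $0\le\alpha\le n^{-1/2}$. A sum of $n$ independent signs of mean $\alpha$ is positive with probability at least $1/2+\alpha\sqrt n/6$.
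\end{lemma}

\begin{proof}
Write $n=2j+1$. The probability is $1/2$ at $\alpha=0$, and its derivative in $\alpha$ is $\frac n2\binom{2j}{j}4^{-j}(1-\alpha^2)^j$. We have $\binom{2j}{j}4^{-j}\ge(2n)^{-1/2}$. On the given range, $(1-\alpha^2)^j\ge1-j\alpha^2\ge1/2$. So the derivative is at least $\sqrt n/(4\sqrt2)\ge\sqrt n/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
We may assume $\varepsilon\le\delta^*$. Choose $n$ with $\delta_n>\delta^*-\varepsilon/2$. Let $\mathcal S$ be the compact set of laws on $(\X\cup\{\bot\})^n$ with at most $(\delta^*-\varepsilon/2)n$ blanks in expectation. It is disjoint from $\bigcap_c\K_c^n$. Measuring distance by total variation, we therefore have
\[
 \zeta=\min_{\mu\in\mathcal S}\max_{c\in\C}\operatorname{dist}(\mu,\K_c^n)>0 .
\]
The classifier cuts the release into $\lfloor N/n\rfloor$ windows of length $n$ and computes their empirical law $\hat\mu$. It lists all locations except one that maximizes $\operatorname{dist}(\hat\mu,\K_c^n)$. For large $N$ the budget forces $\hat\mu\in\mathcal S$, so the omitted location has distance at least $\zeta$.

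Let $c$ be the true location and $\hat P$ the empirical law of the original windows. The law $\hat\mu$ is obtained from $\hat P$ by some randomized deletion rule. Applying that rule to $P_c^{(n)}$ shows that $\operatorname{dist}(\hat\mu,\K_c^n)\le\operatorname{dist}(\hat P,P_c^{(n)})$. The right side does not depend on the deleter. Definition~\ref{def:mixing}, applied to an event and its complement, shows that the covariance of events in two windows tends to zero as the windows move apart. By Chebyshev's inequality, the right side tends to zero in probability. Hence $c$ is listed with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
We give each photo $K$ weak, secret clues to the location. The attacker uses one new clue in each round.

Let $n$ be the largest odd integer that is at most $N/2$, so that $n\ge N/5$. Put $\alpha=12\gamma/\sqrt n$ and
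\[
 Q=\bigl\lceil\max\{2(q+1)N^2/\gamma,\ 40KN^2/\gamma^2\}\bigr\rceil .
\]
Let $\C=\{\pm1\}$ and $\X=[Q]\times\{\pm1\}^K$. Choose functions $s_1,\dots,s_K:[Q]\to\{\pm1\}$ independently and uniformly. To generate a photo at $c$, draw a uniform \emph{tag} $u\in[Q]$ and independent signs $\xi_1,\dots,\xi_K$ of mean $c\alpha$. The photo is $(u,z)$, where $z_j=\xi_js_j(u)$.

For every choice of $s$, the two single-photo laws have Bhattacharyya coefficient $(1-\alpha^2)^{K/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\alpha^2)^K}\le\alpha\sqrt K\le\delta$, so the sources are $(\delta,1)$-concealable. Let $f_t$ output the sign of $\sum z_ts_t(u)$, summed over the first $n$ released photos. If there are fewer than $n$, it outputs $+1$.

Fix $t$, and regard the $q$ samples as drawn in advance. Let $U$ be the set of tags that occur in them. Let $\mathcal G$ consist of the samples, the defender's coins, the functions $s_j$ for $j\ne t$, and the restriction of $s_t$ to $U$. Then $\mathcal G$ determines $D_t$ and all the attacks that $D_t$ can query. Given $\mathcal G$, the values $s_t(u)$ for $u\notin U$ are independent uniform signs. Let $\Lambda_t$ be the accuracy of $f_t$ against $D_t$, viewed as a function of $\mathcal G$ and these signs.

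With probability at least $1-(q+1)N^2/Q\ge1-\gamma/2$, the tags of a fresh collection are distinct and lie outside $U$. Condition on such tags, on $\mathcal G$, and on $c$. Each photo's sign $\xi_t$ is then masked by its own uniform sign $s_t(u)$. So these $N$ signs are independent of the collection, and hence of the deletions. By Lemma~\ref{lem:majority}, $f_t$ is correct with conditional probability at least $1/2+2\gamma$. Thus $\E[\Lambda_t\mid\mathcal G]\ge1/2+3\gamma/2$.

Changing one value $s_t(u)$ with $u\notin U$ matters only when the fresh collection contains the tag $u$. It therefore changes $\Lambda_t$ by at most $N/Q$. The Efron--Stein inequality gives $\Var(\Lambda_t\mid\mathcal G)\le N^2/Q$, and Chebyshev's inequality gives
\[
 \Pr[\Lambda_t<1/2+\gamma]\le 4N^2/(Q\gamma^2).
\]
The sum of these probabilities over $t\le K$ is at most $0.1$. This bound holds on average over $s$, so it holds for some fixed $s$.
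\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:context}]
For each \emph{context} $\theta\in[2^m]$, choose an independent uniformly random $m$-subset $J_\theta\subseteq[N]$. A collection has a uniformly random context $\theta$. At location $0$ its $i$th photo is $(\theta,i,0)$. At location $1$ its $i$th photo is $(\theta,i,\one\{i\in J_\theta\})$. Deleting the positions in $J_\theta$ at both locations proves the first claim.

Call $y$ a \emph{$\theta$-candidate} if it is a release of the location-$0$ collection with context $\theta$ that keeps at least $N/2$ photos. Let $f(y)=0$ if, for some $\theta$, $y$ is a $\theta$-candidate that keeps a position in $J_\theta$. Let $f(y)=1$ otherwise. At location $1$, this classifier is correct on every release.

Now consider a fresh collection at location $0$, with context $\theta$. With probability at least $1-q2^{-m}$, no sample has this context. Condition on this event and on $\theta$. Run the defender and its deleter with a modified classifier that answers $0$ on every $\theta$-candidate and agrees with $f$ elsewhere. This run is independent of $J_\theta$. Its queries and its final release include at most $q+1$ $\theta$-candidates. The kept positions of each one avoid $J_\theta$ with probability at most $\binom{\lfloor N/2\rfloor}{m}/\binom Nm\le2^{-m}$. If none of them does, the true run is identical to the modified run, and $f$ is correct on the release. So $f$ errs with probability at most $(2q+1)2^{-m}$ on average over the sets $J_\theta$, and hence for some fixed choice of them.
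\end{proof}

\section{Proposed Approach}

We now construct a defender for concealable sources. It matches Theorem~\ref{thm:rounds} in the number of rounds, for fixed $\delta<1/2$ and large $N$. On mixing sources it matches Theorem~\ref{thm:budget} in the deletion rate.

\begin{theorem}\label{thm:main}
There is a defender that takes $N,w,\delta$ and $0<\gamma\le1$ as input and has the following properties. Its deleters are online with batch size $w$ and have budget
\[
 d=\delta N+\sqrt{\tfrac12\,wN\ln(4/\gamma)} .
\]
In round $t$ it uses $O(N^2)$ samples and $O(2^wtN^3)$ queries. One run of $D_t$ uses $O(2^wtN^2)$ queries. If the sources are $(\delta,w)$-concealable, then every attacker for which $T$ is bounded satisfies
\begin{equation}\label{eq:regret}
 \E\sum_{t=1}^T\adv(F_t,D_t)\le\frac\gamma2\,\E T+\frac{56N}{\gamma}.
\end{equation}
For such sources, every attacker that deploys only $\gamma$-successful attacks has $\E T\le112N/\gamma^2$.
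\end{theorem}

\subsection{Learning a Deleter and a Reference}

Set $\kappa=\gamma/20$, $\eta=\kappa/2$, and $\beta=\gamma/4$. We write concatenation of batches as juxtaposition and the empty sequence as $\emptyset$.

\medskip
\noindent{\bf Records:}
In round $t$ the defender stores a \emph{record}. It consists of access to $F_t$, of $L$ \emph{reference releases} $Z^{t,1},\dots,Z^{t,L}$, and of one labeled release $(c^t,S^t)$ called the \emph{probe}. The record assigns a value to each partial release $y_{\le i}$ by completing it with the references:
\begin{equation}\label{eq:value}
 V_t(c,y_{\le i})=\frac1L\sum_{j=1}^LF_t\bigl(c,\ y_{\le i}\,Z^{t,j}_{>i}\bigr).
\end{equation}
For a complete release, $V_t(c,y)=F_t(c,y)$. For the empty one, $\sum_cp_cV_t(c,\emptyset)\le\base(F_t)$.

\medskip
\noindent{\bf Budget:}
A second value tracks the risk of deleting too much. Let $\sigma=\sqrt{\frac12L\ln(1/\beta)}$ and $\lambda=4\sigma/L$, so that $d=\delta N+w\sigma$. Define
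\[
 B(y_{\le i})=\min\Bigl\{1,\ \exp\Bigl(\lambda\bigl(\tfrac1w\del(y_{\le i})-\delta i-\sigma\bigr)+\tfrac18(L-i)\lambda^2\Bigr)\Bigr\}.
\]
Then $B(\emptyset)=e^{-2\sigma^2/L}=\beta$, and $B(y)=1$ for every complete release with more than $d$ blanks. Hoeffding's lemma gives $\E_{y\sim\mu_i}e^{\lambda(\del(y)/w-\delta)}\le e^{\lambda^2/8}$. Since $\min\{1,\cdot\}$ is concave and nondecreasing,
\begin{equation}\label{eq:super}
 \E_{y\sim\mu_i}B(y_{<i}\,y)\le B(y_{<i}).
\end{equation}

\medskip
\noindent{\bf Loss:}
When a value moves from $u\in[0,1]$ to $v\in[0,1]$, we charge
\begin{equation}\label{eq:loss}
 \ell(u,v)=(1-4\kappa u)(v-u)-\kappa(v-u)^2 .
\end{equation}
This is the increment $v-u$ with a small quadratic correction.

\medskip
\noindent{\bf Deleter:}
On input $(c,X)$, the deleter $D_t$ builds $t$ tentative releases $Y^{(1)},\dots,Y^{(t)}$, which we call \emph{threads}. Thread $r$ replays what the deleter of round $r$ would do on this same collection, with no limit on deletions. The loss of deleting $a\subseteq[w]$ from batch $i$ in thread $r$ is
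\begin{equation}\label{eq:g}
 g_{r,i}(a)=\ell\Bigl(V_r\bigl(c,Y^{(r)}_{<i}\bigr),\,V_r\bigl(c,Y^{(r)}_{<i}(X_i\setminus a)\bigr)\Bigr)
 +\ell\Bigl(B\bigl(Y^{(r)}_{<i}\bigr),\,B\bigl(Y^{(r)}_{<i}(X_i\setminus a)\bigr)\Bigr).
\end{equation}
Each thread chooses its deletions by exponential weights on the losses of the earlier threads:
\begin{equation}\label{eq:pi}
 \pi_{r,i}(a)\ \propto\ \exp\Bigl(-\eta\sum_{r'<r}g_{r',i}(a)\Bigr).
\end{equation}
Algorithm~\ref{alg:delete} gives the procedure. It uses only the records of rounds before $t$.

\begin{algorithm}[ht]
\caption{The deleter $D_t$}\label{alg:delete}
\textbf{Input}: a location $c$, batches $X_1,\dots,X_L$ in order, and records $1,\dots,t-1$
\begin{algorithmic}[1]
\FOR{$i=1,\dots,L$}
\STATE Receive $X_i$. Compute $g_{r,i}(a)$ for all $r<t$ and $a\subseteq[w]$.
\STATE For each $r\le t$, draw $a\sim\pi_{r,i}$ with fresh coins and set $Y^{(r)}_i=X_i\setminus a$.
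\STATE Publish $Y^{(t)}_i$ if this keeps the number of published blanks at most $d$. Otherwise publish $X_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The threads are not affected by what is published. The published release equals $Y^{(t)}$ unless $\del(Y^{(t)})>d$, in which case $B(Y^{(t)})=1$. Hence
\begin{equation}\label{eq:cap}
 F_t\bigl(c,D_t(c,X)\bigr)\le F_t\bigl(c,Y^{(t)}\bigr)+B\bigl(Y^{(t)}\bigr).
\end{equation}

\medskip
\noindent{\bf Reference:}
Reference batches are also produced by deleting photos from samples, but with the opposite aim. The probe of round $r$ gives each released batch $y$ the gain
\begin{equation}\label{eq:h}
 h_{r,i}(y)=\ell\Bigl(V_r\bigl(c^r,S^r_{<i}\bigr),\,V_r\bigl(c^r,S^r_{<i}\,y\bigr)\Bigr).
\end{equation}
For a batch $x\in\X^w$, put
\begin{equation}\label{eq:rho}
 \rho_{t,i}(a\mid x)\ \propto\ \exp\Bigl(\eta\sum_{r<t}h_{r,i}(x\setminus a)\Bigr).
\end{equation}
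Algorithm~\ref{alg:record} uses these weights to form the next record. Every reference batch comes from its own sample. So, given the earlier records, all the batches $Z_i^{t,j}$ and the probe are independent.

\begin{algorithm}[ht]
\caption{Forming the record of round $t$}\label{alg:record}
\textbf{Input}: the newly deployed attack $F_t$ and records $1,\dots,t-1$
\begin{algorithmic}[1]
\FOR{all $i,j\in[L]$}
\STATE Draw a fresh sample and let $x$ be its $i$th batch.
\STATE Draw $a\sim\rho_{t,i}(\cdot\mid x)$ and set $Z^{t,j}_i=x\setminus a$.
\ENDFOR
\STATE Run Algorithm~\ref{alg:delete} on a fresh sample. Let $c^t$ be its location and $S^t$ its thread $Y^{(t)}$.
\STATE Store $F_t$, the references $Z^{t,1},\dots,Z^{t,L}$, and the probe $(c^t,S^t)$.
\end{algorithmic}
\end{algorithm}

\medskip
\noindent{\bf Running Time:}
Because the references are stored, a value~\eqref{eq:value} costs $L$ queries and involves no recursion. Algorithm~\ref{alg:delete} therefore makes $O(2^wtL^2)$ queries. Algorithm~\ref{alg:record} makes $O(2^wtL^3)$ queries and draws $L^2+1$ samples. The number of other operations, counting real arithmetic at unit cost, is polynomial in $2^w$, $t$, and $N$. Photos are only stored and passed to the attacks.

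\subsection{Bounding the Number of Attacks}

We use two lemmas. The first is the standard second-order bound for exponential weights.

\begin{lemma}\label{lem:hedge}
Let $g_1,\dots,g_T$ be real functions on the subsets of $[w]$ with $|\eta g_t|\le1$, and let $\pi_t(a)\propto\exp(-\eta\sum_{r<t}g_r(a))$. Then for every $a^*$,
\[
 \sum_{t=1}^T\sum_a\pi_t(a)\bigl(g_t(a)-\eta g_t(a)^2\bigr)\le\sum_{t=1}^Tg_t(a^*)+\frac{w\ln2}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $W_t=\sum_a\exp(-\eta\sum_{r<t}g_r(a))$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
 \ln(W_{t+1}/W_t)\le-\eta\sum_a\pi_t(a)\bigl(g_t(a)-\eta g_t(a)^2\bigr).
\]
Sum over $t$, and use $W_1=2^w$ and $W_{T+1}\ge\exp(-\eta\sum_tg_t(a^*))$.
\end{proof}

Bounding each squared term in Lemma~\ref{lem:hedge} by a constant would cost order $\eta L$ per round. It would force $\eta=O(\gamma/L)$ and lead to quadratically many rounds. The second lemma shows that the loss~\eqref{eq:loss} absorbs its own square, both for a learner that minimizes it and for one that maximizes it. Let $\phi(v)=v-2\kappa v^2$.

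\begin{lemma}\label{lem:loss}
For $u,v\in[0,1]$, the number $\ell=\ell(u,v)$ satisfies $|\ell|\le1$ and
\begin{align}
 \ell-\kappa\ell^2&\ge\phi(v)-\phi(u),\label{eq:lower}\\
 \ell+\kappa\ell^2&\le(1-4\kappa u)(v-u).\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
We have $\ell=(v-u)(1-\kappa(3u+v))$ and $\kappa\le1/4$, so $|\ell|\le|v-u|$. Now~\eqref{eq:upper} follows from~\eqref{eq:loss}. Inequality~\eqref{eq:lower} follows from the identity $\ell=\phi(v)-\phi(u)+\kappa(v-u)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims about budget, online operation, samples, and queries were checked above. We prove~\eqref{eq:regret}.

Call the records and the attacker's coins the \emph{transcript} of the game. For the analysis only, draw a \emph{test sample} $(c,X)$ independently of the transcript, and run the threads $Y^{(1)},\dots,Y^{(T)}$ on it with fresh coins. Draw the sets $A_i^*$ of Definition~\ref{def:conceal} with further independent coins, and put $Y_i^*=X_i\setminus A_i^*$. Below, $g_{t,i}$ and $\pi_{t,i}$ refer to this run, and sums over $t$ range over $1\le t\le T$. The attacker decides whether $t\le T$, and chooses $F_t$, before the references and the probe of round $t$ are drawn.

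\medskip
\noindent\emph{Step 1: the deleter competes with $A_i^*$.}
Define
\[
 \Phi_{t,i}=\phi\bigl(V_t(c,Y^{(t)}_{\le i})\bigr)+\phi\bigl(B(Y^{(t)}_{\le i})\bigr).
\]
Write $g_{t,i}(a)=\ell_1+\ell_2$ as in~\eqref{eq:g}. Then $|\eta g_{t,i}(a)|\le1$ and $\eta g_{t,i}(a)^2\le\kappa(\ell_1^2+\ell_2^2)$. By~\eqref{eq:lower}, the set $a$ actually drawn by thread $t$ at batch $i$ satisfies
\[
 \Phi_{t,i}-\Phi_{t,i-1}\le g_{t,i}(a)-\eta g_{t,i}(a)^2 .
\]
The functions $g_{t,i}$ and $\pi_{t,i}$ are determined by the transcript, the test sample, and the thread coins of batches before $i$. Given these, the drawn set has law $\pi_{t,i}$. For each $i$, apply Lemma~\ref{lem:hedge} with $a^*=A_i^*$ and take expectations. Summing over $i$ gives
\begin{equation}\label{eq:step1}
 \E\sum_t(\Phi_{t,L}-\Phi_{t,0})\le\sum_{i=1}^L\E\sum_tg_{t,i}(A_i^*)+\frac{N\ln2}{\eta}.
\end{equation}

\medskip
\noindent\emph{Step 2: the two learners have the same benchmark.}
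We claim that for every $i$,
\begin{equation}\label{eq:step2}
 \E\sum_tg_{t,i}(A_i^*)\le\E\sum_th_{t,i}(Y_i^*).
\end{equation}
For a location $c'$ and a partial release $S$ of $i-1$ batches, let
\[
 H_{t,i}(c',S)=\E_{y\sim\mu_i}\,\ell\bigl(V_t(c',S),V_t(c',Sy)\bigr).
\]
Condition on the transcript, on $(c,X_{<i})$, and on the thread coins of batches before $i$. This fixes $Y^{(t)}_{<i}$. By Definition~\ref{def:conceal}, $Y_i^*$ has conditional law $\mu_i$. So the first term of $g_{t,i}(A_i^*)$ has conditional mean $H_{t,i}(c,Y^{(t)}_{<i})$. The second term has conditional mean at most zero. This follows from~\eqref{eq:super}, because $\ell(u,v)\le(1-4\kappa u)(v-u)$ and $1-4\kappa u\ge0$.

Next, condition instead on the game up to the deployment of $F_t$ and on the references of round $t$. This fixes the function $H_{t,i}$. The pairs $(c,Y^{(t)})$ and $(c^t,S^t)$ have the same conditional law, since each is produced from a fresh sample by the same procedure using records $1,\dots,t-1$. Therefore
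\[
 \E\sum_tg_{t,i}(A_i^*)\le\E\sum_tH_{t,i}\bigl(c,Y^{(t)}_{<i}\bigr)=\E\sum_tH_{t,i}\bigl(c^t,S^t_{<i}\bigr).
\]
Finally, $Y_i^*$ has law $\mu_i$ and is independent of the transcript. By~\eqref{eq:h}, the last expression equals the right side of~\eqref{eq:step2}.

\medskip
\noindent\emph{Step 3: the reference competes with $A_i^*$.}
Apply Lemma~\ref{lem:hedge} to the losses $a\mapsto-h_{t,i}(X_i\setminus a)$, again with $a^*=A_i^*$. The resulting weights are those of~\eqref{eq:rho}, so
\begin{equation}\label{eq:refhedge}
 \sum_th_{t,i}(Y_i^*)\le\sum_t\sum_a\rho_{t,i}(a\mid X_i)\Bigl(h_{t,i}(X_i\setminus a)+\eta\,h_{t,i}(X_i\setminus a)^2\Bigr)+\frac{w\ln2}{\eta}.
\end{equation}
To bound the $t$th term, condition on the game up to the deployment of $F_t$ and on the probe of round $t$. Expectations in this paragraph are conditional. Let $y=X_i\setminus a$ with $a\sim\rho_{t,i}(\cdot\mid X_i)$. Then $y$ is independent of the references of round $t$ and has the same law as each $Z^{t,j}_i$. Put
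\[
 u=V_t(c^t,S^t_{<i}),\qquad v=V_t(c^t,S^t_{<i}\,y),
\]
and let $\bar v$ be the average of $v$ over $y$ alone. The reference batches are independent, so~\eqref{eq:value} gives
\[
 \bar v=\E\bigl[u\mid Z^{t,1}_{>i},\dots,Z^{t,L}_{>i}\bigr].
\]
In particular, $\E(u-\bar v)=0$ and $\E[\bar v(u-\bar v)]=0$. By~\eqref{eq:upper} and $\eta\le\kappa$, the mean of the $t$th term is at most
\[
 \E\bigl[(1-4\kappa u)(\bar v-u)\bigr]=4\kappa\,\E(u-\bar v)^2\le4\kappa\Var(u)\le\frac\kappa L .
\]
The last inequality holds because $u$ is an average of $L$ independent variables in $[0,1]$.

Taking full expectations in~\eqref{eq:refhedge} and summing over $i$, we obtain
\begin{equation}\label{eq:step3}
 \sum_{i=1}^L\E\sum_th_{t,i}(Y_i^*)\le\kappa\,\E T+\frac{N\ln2}{\eta}.
\end{equation}

\medskip
\noindent\emph{Step 4: combining the bounds.}
Since $v-2\kappa\le\phi(v)\le v$ on $[0,1]$,
\[
 \Phi_{t,L}-\Phi_{t,0}\ge F_t\bigl(c,Y^{(t)}\bigr)+B\bigl(Y^{(t)}\bigr)-V_t(c,\emptyset)-\beta-4\kappa .
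\]
Condition on the transcript. By~\eqref{eq:cap} and $\sum_cp_cV_t(c,\emptyset)\le\base(F_t)$, the right side has conditional mean at least $\adv(F_t,D_t)-\beta-4\kappa$. Together with~\eqref{eq:step1}, \eqref{eq:step2}, and~\eqref{eq:step3}, this yields
\[
 \E\sum_t\adv(F_t,D_t)\le(5\kappa+\beta)\,\E T+\frac{2N\ln2}{\eta}.
\]
Here $5\kappa+\beta=\gamma/2$ and $(2\ln2)/\eta=(80\ln2)/\gamma<56/\gamma$. This proves~\eqref{eq:regret}.

If every deployed attack is $\gamma$-successful, stop the attacker after $T_0$ rounds and apply~\eqref{eq:regret}. We get $\frac\gamma2\,\E\min\{T,T_0\}\le56N/\gamma$. Letting $T_0\to\infty$ gives $\E T\le112N/\gamma^2$.
\end{proof}

\subsection{Fixed Classifiers and Classes of Classifiers}

The defender can play the game on its own, before any user publishes a photo. Two choices of opponent give the following guarantees.

\begin{corollary}\label{cor:class}
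Suppose the sources are $(\delta,w)$-concealable, and let $\gamma$ and $d$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Given $\delta$, $w$, and query access to any attack $F$, one can construct a deleter $D$ with $\E\adv(F,D)\le\gamma$. The number of samples, queries, and operations is polynomial in $N$, $2^w$, and $1/\gamma$.
\item For every finite or countable class $\mathcal F$ of attacks, there is one deleter $D$ with $\adv(F,D)<\gamma$ for all $F\in\mathcal F$. It uses at most $112N/\gamma^2$ members of $\mathcal F$ as subroutines and calls them $O(2^wN^3/\gamma^2)$ times per collection.
\end{enumerate}
Both deleters are online with batch size $w$ and have budget $d$.
\end{corollary}

\begin{proof}
For the first claim, deploy $F$ in each of $T=\lceil112N/\gamma^2\rceil$ rounds and output $D_t$ for a uniformly random $t\le T$. The bound follows from~\eqref{eq:regret}.

For the second, let the attacker deploy a $\gamma$-successful member of $\mathcal F$ for as long as one exists. With positive probability it stops after $T\le112N/\gamma^2$ attacks. Take $D=D_{T+1}$ on that event.
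\end{proof}

With a uniform prior, the first claim reduces the expected top-$k$ accuracy of any classifier to at most $k/M+\gamma$, using only its output lists. In the second claim, $\mathcal F$ may consist of all finite-precision networks of a given size, including those trained with full knowledge of $D$. Finding that deleter requires a way to find successful members of $\mathcal F$.

\subsection{The Optimal Deletion Rate for Mixing Sources}

I.i.d.\ sources are $(\delta^*,1)$-concealable. For them, Theorem~\ref{thm:main} attains the threshold of Theorem~\ref{thm:budget} while deciding on one photo at a time. Batches extend this to all mixing sources.

\begin{theorem}\label{thm:mixing}
For all mixing sources and every $0<\varepsilon<1$, there is a $w$ such that the sources are $(\delta^*+\varepsilon,w)$-concealable whenever $w$ divides $N$. Given these two parameters, the defender of Theorem~\ref{thm:main} has budget $(\delta^*+\varepsilon)N+O(\sqrt{wN\log(4/\gamma)})$, and every attacker that deploys only $\gamma$-successful attacks has $\E T\le112N/\gamma^2$.
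\end{theorem}

\begin{proof}
Take the gap $\tau$ of Definition~\ref{def:mixing} for $\varepsilon/2$. Choose an integer $w>2\tau/\varepsilon$ and put $n=w-\tau$. Let $\mu\in\bigcap_c\K_c^n$ attain $\delta_n$.

We construct $A_i^*$. Always delete the first $\tau$ photos of the batch, and let $W$ be the remaining $n$ photos. \emph{Accept} the batch with probability
\[
 (1-\varepsilon/2)\,\frac{P_c^{(n)}(W)}{P_c(W\mid X_{<i})},
\]
which is at most $1$ by mixing. Given $(c,X_{<i})$, the batch is accepted with probability $1-\varepsilon/2$, and on acceptance $W$ has law $P_c^{(n)}$. In that case, apply a deletion rule that turns $P_c^{(n)}$ into $\mu$. Otherwise delete the whole batch.

The resulting law depends neither on $c$ nor on $X_{<i}$. Its expected number of blanks is at most $\tau+\varepsilon n/2+\delta_nn\le(\delta^*+\varepsilon)w$. The remaining claims follow from Theorem~\ref{thm:main}.
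\end{proof}

\section{Conclusion}

For mixing sources, a defender with samples, queries, and a bounded delay can approach the deletion rate of an offline defender that knows the sources and has unlimited computation. The price is a number of revisions that is linear in the size of the collection, and in the worst case this price cannot be avoided. No structure is required of the classifiers.

The guarantee has several limits. The defender needs representative samples, valid values of $\delta$ and $w$, and continued access to earlier attacks. The advantage is averaged over locations and collections. Collections published before the game ends remain exposed to later attacks, a danger emphasized for face recognition by Radiya-Dixit et al.~\cite{RD}. Theorem~\ref{thm:rounds} shows that this exposure cannot be ruled out in general. The threshold $\delta^*$ is the cost of making all of $\C$ indistinguishable, so it may be close to $1$ when the candidate locations are numerous or dissimilar, and a top-$k$ guarantee with $k<M-1$ may cost less. We have not measured $\delta^*$ on real photos or tested the algorithm, and its query count is large. It remains open whether the factor $2^w$ in the running time can be made polynomial in $w$.

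\begin{thebibliography}{99}\small

\bibitem{AGK} D.~Alvarez-Melis, V.~Garg, and A.~T. Kalai. Why GANs are overkill for NLP. arXiv:2205.09838, 2022.

\bibitem{BT} M.~Barni and B.~Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. \emph{IEEE Transactions on Information Forensics and Security}, 2016.

\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.

\bibitem{GPT} P.~Gopalan, M.~Prabhakaran, and P.~Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

\bibitem{Hol} T.~Holenstein. Key agreement from weak bit agreement. In \emph{STOC}, 2005.

\bibitem{GAP} C.~Huang, P.~Kairouz, X.~Chen, L.~Sankar, and R.~Rajagopal. Context-aware generative adversarial privacy. \emph{Entropy}, 2017.

\bibitem{Imp} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{FOCS}, 1995.

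\bibitem{JG} J.~Jia and N.~Z. Gong. AttriGuard: a practical defense against attribute inference attacks via adversarial machine learning. In \emph{USENIX Security}, 2018.

\bibitem{LM} D.~Lowd and C.~Meek. Adversarial learning. In \emph{KDD}, 2005.

\bibitem{MM} S.~Mahloujifar and M.~Mahmoody. Can adversarially robust learning leverage computational hardness? In \emph{ALT}, 2019.

\bibitem{MPV} C.~Marcussen, A.~Putterman, and S.~Vadhan. Characterizing the distinguishability of product distributions through multicalibration. In \emph{CCC}, 2025.

\bibitem{MT} U.~Maurer and S.~Tessaro. A hardcore lemma for computational indistinguishability: security amplification for arbitrarily weak PRGs with optimal stretch. In \emph{TCC}, 2010.

\bibitem{Nel} B.~Nelson, B.~I.~P. Rubinstein, L.~Huang, A.~D. Joseph, S.~J. Lee, S.~Rao, and J.~D. Tygar. Query strategies for evading convex-inducing classifiers. \emph{Journal of Machine Learning Research}, 2012.

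\bibitem{RD} E.~Radiya-Dixit, S.~Hong, N.~Carlini, and F.~Tram\`er. Data poisoning won't save you from facial recognition. In \emph{ICLR}, 2022.

\bibitem{RCP} M.~Romanelli, K.~Chatzikokolakis, and C.~Palamidessi. Optimal obfuscation mechanisms via machine learning. arXiv:1904.01059, 2019.

\bibitem{RB} S.~Ross and J.~A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

\bibitem{Shokri} R.~Shokri, G.~Theodorakopoulos, C.~Troncoso, J.-P. Hubaux, and J.-Y. Le~Boudec. Protecting location privacy: optimal strategy against localization attacks. In \emph{CCS}, 2012.

\bibitem{SG} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. In \emph{NIPS}, 2008.

\bibitem{VZ} S.~Vadhan and C.~J. Zheng. A uniform min-max theorem with applications in cryptography. In \emph{CRYPTO}, 2013.

\bibitem{YCV} J.~Yang, A.~Chakrabarti, and Y.~Vorobeychik. Protecting geolocation privacy of photo collections. In \emph{AAAI}, 2020. arXiv:1912.02085.

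\bibitem{YCE} F.~Ye, H.~Cho, and S.~El~Rouayheb. Mechanisms for hiding sensitive genotypes with information-theoretic privacy. arXiv:2007.05139, 2020.

\bibitem{YLPE} F.~Ye, Z.~Liu, P.~Parag, and S.~El~Rouayheb. Perfect privacy and strong stationary times for Markovian sources. arXiv:2601.16857, 2026.

\end{thebibliography}

\appendix
\section*{Supplement}

\section{Construction of Sources for Observation~\ref{obs:filter}}

Let $\X=[N^2]$. At location $0$, photos are independent and uniform. At location $1$, the first photo is uniform. Each later photo repeats its predecessor with probability $\delta$, and is otherwise a fresh uniform photo. At both locations, the conditional law of each photo is at least $1-\delta$ times the uniform law. The sources are therefore $(\delta,1)$-concealable.

The classifier answers $1$ exactly when two adjacent positions hold the same released photo. At location $0$, it errs with probability at most $1/N$.

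At location $1$, each photo is marginally uniform. The assumption on the deleter thus gives $\E\,b_1(x)\ge1/2$ for uniform $x$, and so $\E\,b_1(x)^2\ge1/4$. Split the positions into $\lfloor N/2\rfloor$ disjoint adjacent pairs. Consider the event that the first photo of a pair is fresh, the second repeats it, and both are kept. Given everything before the pair, this event has probability at least $\delta(1-\delta)/4$. Hence the classifier errs at location $1$ with probability at most $(1-\delta(1-\delta)/4)^{\lfloor N/2\rfloor}$, which tends to zero. \qed

\end{document}
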